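# ON THE OPTIMALITY OF WARD'S HIERARCHICAL CLUSTERING ALGORITHM FOR SEQUENCES FROM UNKNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that Ward's hierarchical agglomerative clustering algorithm attains the best possible misclustering exponent for data sequences. There are $M$ sequences of length $n$, generated by finitely many arbitrary *unknown* distributions. With probability exponentially close to one, and uniformly in $M$, the algorithm misclusters a fraction at most $e^{-n(C-o(1))}$ of them, where $C$ is the smallest Chernoff information between clusters. No algorithm does better, even if it knows the distributions. The result holds under a weighted Kolmogorov-Smirnov distance and under the maximum mean discrepancy, and it extends to composite clusters. It follows from a structural theorem: the centroids at a given height of Ward's dendrogram converge to a union of relative entropy balls, although the algorithm never evaluates a likelihood. In particular, Ward's greedy algorithm can make exponentially fewer errors than the exact minimizer of its own k-means objective.

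***Index Terms*—** Ward's method, Chernoff information, error exponent, Kolmogorov-Smirnov distance, hierarchical clustering algorithm.

## 1. INTRODUCTION

In sequence clustering, $M$ sequences of $n$ samples each are to be grouped according to the unknown distributions that generated them. The usual approach feeds a distribution metric, such as the Kolmogorov-Smirnov (KS) distance or the maximum mean discrepancy (MMD), to a general-purpose clustering algorithm. This paper asks how much that approach must lose against an observer who knows the distributions.

Wang, Liu and Chen [1] proved exponential consistency for the linkage-based hierarchical agglomerative clustering (HAC) algorithms in the Lance-Williams family [2]. Similar results hold for k-medoids [3] and, under weaker separation, for single linkage [4]. These analyses require accurate distances for individual pairs of sequences. Their exponents depend on the metric, and their bounds are vacuous once $M$ is large enough for some sequences to be atypical.

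The fundamental limit is instead the Chernoff information [5]. It is attained by Lloyd-type iterations that fit a correctly specified parametric model [5, 6]. For outlying sequences on a finite alphabet, a generalized likelihood test approaches the exponent for known distributions as $M$ grows [7]. All these procedures use likelihoods.

Ward's algorithm [8] is a Lance-Williams algorithm outside the class studied in [1]. It is usually regarded as a greedy heuristic for k-means. Großwendt, Röglin and Schmidt [9] showed that it recovers the optimal k-means partition when that partition is well separated and balanced. Zhao, Hao and Rashtchian [10] obtained exact recovery for widely separated spherical Gaussian mixtures. In both settings, assigning each point to its nearest center is already correct.

We prove that Ward's algorithm attains the Chernoff exponent for arbitrary distributions, including those for which nearest-center assignment is exponentially suboptimal. The reason is that its centroids trace the level sets of the large deviation rate function. This is an analogue, on the exponential scale, of the level-set consistency studied for single linkage and its robust variants [11, 12].

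Section 2 sets up the model and Section 3 describes the algorithm. Section 4 proves the level-set theorem, the error bound and the matching converse. Section 5 evaluates the exponents in examples.

## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Preliminaries of Distribution Metrics

Let $Z$ be a compact convex subset of a normed space and let $\varphi:\mathbb R\to Z$ be a feature map. Define
$$m(Q)=\int\varphi\,dQ,\qquad d(p,q)=\|m(p)-m(q)\|.$$
Let $e_k$ be the largest possible minimum distance among $2^k+1$ points of $Z$. We assume that
$$\sum_{k\ge0}e_k<\infty. \tag{1}$$
Three metrics are considered.

1. *KS distance on a grid.* Take $\varphi(x)=(1\{x\le a_t\})_{t\le T}$ and $Z=[0,1]^T$ with the maximum norm. Then $e_k$ decays geometrically.

2. *Weighted KS distance.* For a dense sequence $(a_t)$, take $\varphi(x)=(t^{-2}1\{x\le a_t\})_{t\ge1}$ and $Z=\prod_t[0,t^{-2}]$ with the supremum norm. A subset with pairwise distances above $\epsilon$ has at most $\prod_{t\le\epsilon^{-1/2}}2/(\epsilon t^2)\le e^{3/\sqrt\epsilon}$ points. Hence $e_k=O(k^{-2})$.

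3. *MMD with a Gaussian kernel.* Map the samples into $[-1,1]$ by $\tanh$, and take $\varphi(x)=(e^{-x^2/2}x^t/\sqrt{t!})_{t\ge0}$ in $\ell^2$, with $Z=\{z:|z_t|\le1/\sqrt{t!}\}$. Only $O(\log(1/\epsilon))$ coordinates matter at resolution $\epsilon$, so $e_k=O(e^{-c\sqrt k})$ for some $c>0$.

In the last two cases $m$ is injective. Rescaling the norm only rescales the thresholds below, so the proofs assume that $Z$ has diameter at most $1$.

### 2.2. Clustering Problem

Let $p_1,\dots,p_N$ be arbitrary distributions on $\mathbb R$ with distinct $m_j=m(p_j)$. They are divided into distribution clusters $\mathcal P_1,\dots,\mathcal P_K$, with $K\ge2$. As in [1], $d_L$ is the largest distance within a cluster and $d_H$ the smallest distance between clusters. Thus $d_L=0$ means $K=N$.

We observe $M$ independent sequences in uniformly random order. Sequence $i$ consists of $n$ i.i.d. samples from $p_{j(i)}$. Each $p_j$ generates at least $wM$ sequences, for a fixed $w>0$. The number $M$ may depend on $n$ in any way. The feature of sequence $i$ is
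$$z_i=\frac1n\sum_{t=1}^n\varphi(\mathbf x_i[t])\in Z.$$

The number of errors $M_e$ is the least number of sequences whose removal makes the output partition agree with the true one. The error probability of [1] is $P_e=P(M_e\ge1)$.

Write $j\not\sim j'$ if $p_j$ and $p_{j'}$ are in different clusters. With $D$ denoting relative entropy, the smallest Chernoff information between clusters is
$$C=\min_{j\not\sim j'}\ \inf_Q\ \max\{D(Q\|p_j),D(Q\|p_{j'})\}. \tag{2}$$

Define the rate function
$$I_j(y)=\inf\{D(Q\|p_j):m(Q)=y\}.$$
For each metric above, $\varphi$ has bounded measurable coordinates and the norm induces the product topology on $Z$. Sanov's theorem and the contraction principle [13, Theorems 6.2.10 and 4.2.1] therefore apply. The function $I_j$ is convex, has compact sublevel sets and vanishes only at $m_j$. A feature $z$ generated by $p_j$ satisfies
$$\limsup_n\tfrac1n\log P(z\in F)\le-\inf_FI_j,\qquad \liminf_n\tfrac1n\log P(z\in G)\ge-\inf_GI_j \tag{3}$$
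for closed $F$ and open $G$. Put
$$C_\varphi=\min_{j\not\sim j'}\ \inf_y\ \max\{I_j(y),I_{j'}(y)\}.$$
For the weighted KS distance and the MMD, injectivity gives $C_\varphi=C$. For a grid, $C_\varphi$ is the Chernoff information of the quantized distributions. It increases to $C$ as the grid grows to a dense set, by compactness of the sublevel sets under the weighted KS distance.

### 2.3. Additional Notations

For $u\ge0$ let
$$V_j(u)=\{y:I_j(y)\le u\},\qquad V(u)=\bigcup_{j=1}^NV_j(u).$$
The compact convex set $V_j(u)$ is the image of the relative entropy ball of radius $u$ around $p_j$. It is continuous in $u$ in the Hausdorff distance. Right continuity follows from compactness, and left continuity from
$$I_j((1-t)y+tm_j)\le(1-t)I_j(y),\qquad 0\le t<1. \tag{4}$$
The centroid of an index set $A$ is $\bar z_A=|A|^{-1}\sum_{i\in A}z_i$. We write $H^+=\max\{H,1\}$.

## 3. HAC ALGORITHM WITH WARD'S UPDATE

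Ward's cost of merging clusters $A$ and $B$ is
$$W(A,B)=\frac{|A||B|}{|A|+|B|}\|\bar z_A-\bar z_B\|^2 .$$
On a grid, $nW(A,B)$ is the squared two-sample KS statistic of the pooled samples. Under the MMD it obeys the Lance-Williams update
$$W(A\cup B,G)=\frac{(|A|+|G|)W(A,G)+(|B|+|G|)W(B,G)-|G|W(A,B)}{|A|+|B|+|G|}.$$
The coefficient of $W(A,B)$ is negative, whereas [1] requires it to vanish.

**Algorithm 1** Ward's Algorithm

> **Input:** Features $z_1,\dots,z_M$ and threshold $H>0$.
> Start from $M$ singletons.
> **while** some pair of clusters has cost at most $H$ **do**
> &emsp;Merge a pair of least cost.
> **end while**
> **Return** the current partition $\Pi(H)$.

Ties are broken arbitrarily, in the same way for all $H$, so all outputs belong to one sequence of partitions. A partition in that sequence is *at height $H$* if it lies between $\Pi(H/2)$ and $\Pi(H)$, inclusive. We do not assume that successive costs increase, since this can fail for a general norm.

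The *length* of a merge is $\ell=\|\bar z_A-\bar z_B\|$. As in [9, Lemma 4],
$$\tfrac12\min\{|A|,|B|\}\,\ell^2\le W(A,B)\le\min\{|A|,|B|\}\,\ell^2. \tag{5}$$
A point is *$r$-displaced* in a partition if it is farther than $r$ from the centroid of its cluster.

## 4. OPTIMALITY OF WARD'S ALGORITHM

### 4.1. General Case

The first two propositions are deterministic. Proposition 1 bounds the number of points that the algorithm carries far from where they started. Packing arguments were used earlier for complete linkage in [14]. Here one is applied at each scale of cluster size.

**Proposition 1.** *For $r>0$ and $\gamma\in(0,1)$ there is $\kappa=\kappa(r,\gamma,Z)$ with the following property. Take any data in $Z$, any partition reached no later than $\Pi(H)$, and any union $S$ of its clusters. Then at most $\kappa H^{1-\gamma}|S|^\gamma$ points of $S$ are $r$-displaced.*

*Proof.* Put $L=|S|/H$. The claim is trivial for bounded $L$, so assume that $L$ is large. Let $\epsilon_k=e_k+2^{-k}$. This sequence is decreasing and summable, so $k\epsilon_k\to0$. A subset of $Z$ with pairwise distances above $\epsilon_k$ has at most $2^k$ points.

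Let $h=\lfloor(\gamma/3)\log_2L\rfloor$, and let $J$ be the least integer, possibly negative, with $2^J\ge4^hH$. Define
$$k(s)=h+\lfloor(J-s)/2\rfloor\quad(s\le J),\qquad k(s)=h\quad(s>J).$$
A merge has *level* $s$ if its smaller part has size in $[2^s,2^{s+1})$. It is *long* if its length exceeds $2\epsilon_{k(s)}$, and *short* otherwise. For each point, we follow the centroid of the cluster that contains it.

*Long merges.* Every merge so far has cost at most $H$. By (5), a merge of level $s>J$ has length at most $2^{-h}$ and is short.

Fix $s\le J$ and consider the first long merge of level $s$. It costs more than $2^{s+1}\epsilon_{k(s)}^2$ and is a cheapest available merge. By (5), the clusters of size below $2^{s+1}$ at that time have centroids more than $\epsilon_{k(s)}$ apart. Hence there are at most $2^{k(s)}$ of them. No merge increases their number, and every merge of level $s$ decreases it. So there are at most $2^{k(s)}$ long merges of level $s$.

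In a merge of level $s$, the centroid movement summed over all points is $2|A||B|\ell/(|A|+|B|)\le2^{s+2}$. The total movement in long merges is therefore at most
$$\sum_{s\le J}2^{h+(J-s)/2}\,2^{s+2}\le14\cdot2^{h+J}\le28\cdot8^hH\le28L^\gamma H.$$
Thus at most $56L^\gamma H/r$ points move by more than $r/2$ in long merges.

*Short merges.* Suppose a short merge enlarges the cluster of a point from size $a$ to size $a+b$. Its level is at most $\lfloor\log_2a\rfloor$, and $\epsilon_{k(s)}$ is nondecreasing in $s$. The centroid therefore moves by
$$\frac{b\,\ell}{a+b}\le\int_a^{a+b}2\epsilon_{k(\lfloor\log_2x\rfloor)}\frac{dx}x.$$
For a point of $S$, these intervals are disjoint and lie in $[1,|S|]$. Its total movement in short merges is at most
$$4\sum_{k\ge h}\epsilon_k+2\epsilon_h\log L.$$
Since $\log L\le3(h+1)/\gamma$, this is below $r/2$ for large $L$. As $L^\gamma H=H^{1-\gamma}|S|^\gamma$, the claim follows. □

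Proposition 1 leaves room for a few light clusters, of size comparable to $H$. These could jump between distribution clusters at every height, carrying more points each time. The next proposition shows that they do not exist.

**Proposition 2.** *Let $V\subset Z$ be a nonempty finite union of compact convex sets. Consider a sequence of data sets in $Z$, with sizes $M$ and heights $H$ that may vary along the sequence. Suppose that for every $\eta>0$:*

*(a) the number of points farther than $\eta$ from $V$ is $o(H^+)$;*

*(b) for each $y\in V$ there is $\gamma\in(0,1)$ such that the number of points within $\eta$ of $y$, divided by $H^{1-\gamma}M^\gamma$, tends to infinity.*

*Then, for any choice of partitions at height $H$, we have $\min_A|A|/H\to\infty$, and the set of centroids converges to $V$ in the Hausdorff distance.*

*Proof. Step 1: every point of $V$ has centroids nearby.* Condition (b) forces $M/H\to\infty$. Fix $\eta>0$. Apply (b) on a finite $\eta$-net of $V$, and Proposition 1 to the whole data set with $r=\eta$. Almost all points within $\eta$ of a net point are then not $\eta$-displaced. Consequently,
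$$\frac1H\sum_{B:\ \|\bar z_B-y\|\le3\eta}|B|\longrightarrow\infty, \tag{6}$$
uniformly over $y\in V$ and over all partitions reached no later than $\Pi(H)$.

By (5) and the stopping rule, every cluster of $\Pi(H/2)$ either has size above $H/2$ or is the whole data set. So eventually every cluster at height $H$ has size at least $H^+/2$. By (a), only a vanishing fraction of its points is farther than $\eta$ from $V$.

*Step 2: there are no light clusters.* Suppose that along a subsequence some cluster $A$ at height $H$ has $|A|=O(H)$. Pass to a further subsequence on which the empirical measure of $\{z_i:i\in A\}$ converges weakly to a measure $\mu$. By Step 1, $\operatorname{supp}\mu\subset V$.

Among the convex sets forming $V$, choose a minimal subfamily that covers $\operatorname{supp}\mu$. Some $y_0\in\operatorname{supp}\mu$ belongs to exactly one member $V'$ of this subfamily. The other members are closed, so for some $r>0$,
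$$\operatorname{supp}\mu\cap\{y:\|y-y_0\|\le3r\}\subset V'. \tag{7}$$
Let $\alpha=\mu\{y:\|y-y_0\|<r\}>0$ and $\kappa=\kappa(r,1/4,Z)$.

Fix a constant $L$ so large that eventually $|A|/L\le H/2$, and that
$$\kappa L^{-3/4}<\alpha/4,\qquad 9(1+\kappa/\alpha)^2L^{-1/2}<1. \tag{8}$$
Consider the earlier partition $\Pi'=\Pi(|A|/L)$. The set $A$ is a union of its clusters. By Proposition 1 with $S=A$, at most $\kappa L^{-3/4}|A|$ points of $A$ are $r$-displaced in $\Pi'$.

Let $\mathcal B$ consist of those clusters of $\Pi'$ inside $A$ that contain a point within $r$ of $y_0$ which is not $r$-displaced. Their total size is eventually at least $\alpha|A|/2$. Each of their points is either $r$-displaced or within $3r$ of $y_0$. Convexity of $V'$, weak convergence and (7) give
$$\sum_{B\in\mathcal B}|B|\operatorname{dist}(\bar z_B,V')\le\sum_{B\in\mathcal B}\sum_{i\in B}\operatorname{dist}(z_i,V')\le\big(\kappa L^{-3/4}+o(1)\big)|A|.$$
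Hence eventually some $B\in\mathcal B$ has its centroid within $3\kappa L^{-3/4}/\alpha$ of a point $y\in V'$.

Apply (6) to $\Pi'$ at $y$, with $\eta=L^{-3/4}$. Since $|A|=O(H)$, there is a cluster $B'$ of $\Pi'$ outside $A$ with centroid within $3L^{-3/4}$ of $y$. By (5) and (8),
$$W(B,B')\le9(1+\kappa/\alpha)^2L^{-3/2}|A|<|A|/L.$$
This contradicts the stopping rule that defines $\Pi'$. Therefore $\min_A|A|/H\to\infty$.

*Step 3: every centroid is near $V$.* By Proposition 1, the fraction of $\eta$-displaced points in a cluster $A$ at height $H$ is $O(\sqrt{H/|A|})=o(1)$. By Step 1, $A$ thus eventually contains a point within $\eta$ of both $V$ and $\bar z_A$. Together with (6), this proves Hausdorff convergence. □

For random sequences, Proposition 2 identifies what the dendrogram computes.

**Theorem 4.1.** *Fix $\rho,g>0$. There are $\tau',b>0$ such that, for sufficiently large $n$ and every $M$, the following holds with probability at least $1-e^{-bn}$. For every $H\in[Me^{-n\rho},\tau'M]$ and every partition at height $H$, all clusters have size at least $2H/g^2$, and the set of centroids is within Hausdorff distance $g$ of*
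$$V(u_H),\qquad u_H=\frac1n\log\frac M{H^+}.$$

*Proof.* For $\delta\in(0,1)$, call the data *$\delta$-regular* if:

- **(R1)** For each $u\in[0,\rho+1]$, at most $Me^{-n(u-\delta)}$ indices $i$ have $\operatorname{dist}(z_i,V_{j(i)}(u))>\delta$.
- **(R2)** Whenever $I_j(y)\le\min\{\rho,\frac1n\log M-2\delta\}$, at least $Me^{-n(I_j(y)+\delta)}$ features generated by $p_j$ lie within $\delta$ of $y$.

For fixed $\delta$, regularity fails with exponentially small probability, uniformly in $M$. To prove this for (R1), first let $u$ be a multiple of $\delta/2$. By (3), the expected count is at most $Me^{-n(u-\delta/4)}$ for large $n$. By Markov's inequality, the count exceeds $Me^{-n(u-\delta/2)}$ with probability at most $e^{-n\delta/4}$. Other values of $u$ follow by rounding down.

For (R2), round $I_j(y)$ up to a multiple $u$ of $\delta/2$, and use a fixed finite $\delta/2$-net of $V_j(u)$. By (3), the count within $\delta/2$ of a net point is binomial with mean at least $wMe^{-n(u+\delta/4)}\ge we^{n\delta}$. It is below half its mean with probability at most $\exp(-we^{n\delta}/8)$. For large $n$, half the mean exceeds the count required in (R2). A finite union bound now gives the claim.

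It remains to show that, for small enough $\delta$, the conclusion holds with $\tau'=\delta$ for all $\delta$-regular data with $n\ge1/\delta$. Otherwise there is a sequence of counterexamples with $\delta\to0$. Pass to a subsequence with $u_H\to u\in[0,\rho]$. We check the hypotheses of Proposition 2 for $V=V(u)$.

Given $\eta$, choose $u'\in(u,\rho+1]$ such that each $V_j(u')$ lies within $\eta/2$ of $V_j(u)$. By (R1), eventually
$$\#\{i:\operatorname{dist}(z_i,V_{j(i)}(u))>\eta\}\le H^+e^{-n(u'-u_H-\delta)}=o(H^+). \tag{9}$$
This proves (a).

For (b), let $y\in V_j(u)$. If $u=0$, then $y=m_j$, and by (9) at least $(w-o(1))M$ points lie within $\eta$ of $y$. Since $\sqrt{HM}\le\sqrt\delta\,M$, we may take $\gamma=1/2$.

If $u>0$, choose $t\in(0,1)$ with $t\|y-m_j\|\le\eta/2$. By (4) and (R2), eventually at least $Me^{-n((1-t)u+\delta)}$ points lie within $\eta$ of $y$. Also $H^{1-\gamma}M^\gamma\le Me^{-n(1-\gamma)u_H}$. With $\gamma=t/2$, the ratio is at least $e^{n(tu/2-o(1))}$, which proves (b).

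Proposition 2 and the convergence $V(u_H)\to V(u)$ now contradict the choice of the counterexamples. □

Intuitively, as the threshold grows, the centroids retreat from regions of low probability through merges of vanishing length. Once $u_H<C_\varphi$, the parts of $V(u_H)$ that belong to different distribution clusters are separated, and no merge can cross the gap.

### 4.2. Matching Error Bounds

The last merges are handled by a standard separation argument, of the kind used in [9].

**Proposition 3.** *Suppose each current cluster has a type, and the centroids of type $k$ lie in a convex set $U_k$. Let these sets have diameters at most $d_1$ and mutual distances at least $d_2>\sqrt2\,d_1$. Let the total sizes of the types lie in $[T_-,T_+]$, with $T_+d_1^2/4<T_-d_2^2/2$. Then Ward's algorithm merges within types until each type is one cluster. These merges cost at most $T_+d_1^2/4$, and the next costs at least $T_-d_2^2/2$.*

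*Proof.* While some type has two clusters, the least cost is at most $T_+d_1^2/4$. Let $A$ and $B$ have different types, with $|A|\le|B|$. Then $W(A,B)\ge|A|d_2^2/2$. If another cluster shares the type of $A$, merging it with $A$ costs at most $|A|d_1^2$, which is less. Otherwise $W(A,B)\ge T_-d_2^2/2$. In neither case are $A$ and $B$ chosen. By convexity, a merge within a type preserves the hypotheses. The last claim follows from (5). □

Put $\tau_0=\frac w2\min_{j\ne j'}d(p_j,p_{j'})^2$. For $d_L=0$ this is $wd_H^2/2$, and the condition $\tau<\tau_0$ below replaces the threshold condition of [1].

**Theorem 4.2.** *Fix $\tau\in(0,\tau_0)$ and $\rho\in(0,C_\varphi)$. There is $b>0$ such that, for sufficiently large $n$ and every $M$,*
$$P\big(M_e>Me^{-n\rho}\big)\le e^{-bn} \tag{10}$$
*in each of the following cases.*

*(i) $d_L=0$, and the output is $\Pi(\tau M)$.*

*(ii) $d_L<d_H$, and the clusters of $\Pi(\tau M)$ are grouped by running any linkage-based algorithm of [1] on their centroids, with a fixed threshold $d_{th}\in(d_L,d_H)$.*

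*(iii) The sizes of the true clusters differ by at most a fixed factor $\nu$, the convex hulls of the $\mathcal P_k$ are more than $d_L\sqrt{\max\{2,\nu/2\}}$ apart, and Ward's algorithm is run until $K$ clusters remain.*

*Proof.* Choose $\rho'\in(\rho,C_\varphi)$. The compact sets
$$Y_k=\bigcup_{p_j\in\mathcal P_k}V_j(\rho')$$
are disjoint. Take $g$ so small that they are more than $4g$ apart, and so are the points $m_j$. Further smallness conditions on $g$ appear below. Work on the event of Theorem 4.1 for $\rho'$ and $g$. Assume also (R1) at $u=\rho'$, for some $\delta<\min\{g,\rho'-\rho\}$. The excluded events have exponentially small probability.

Let $H_0=Me^{-n\rho'}$. In every partition from $\Pi(H_0)$ to $\Pi(\tau'M)$, each centroid is within $g$ of exactly one $Y_k$. Give its cluster the label $k$. Call a sequence *misplaced* if the label of its cluster is not that of its distribution.

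In $\Pi(H_0)$, a misplaced point is either $g$-displaced or farther than $g$ from $V_{j(i)}(\rho')$. Choose $\gamma$ with $(1-\gamma)\rho'>\rho$. By Proposition 1 and (R1), for large $n$ the number of misplaced points is at most
$$\kappa Me^{-n(1-\gamma)\rho'}+Me^{-n(\rho'-\delta)}\le Me^{-n\rho}. \tag{11}$$

Every later merge up to $\Pi(\tau'M)$ occurs between two partitions at a common height $H\in[H_0,\tau'M]$. It costs at most $H$ and joins clusters of size at least $2H/g^2$. By (5), its length is at most $g$. Both parts and their union therefore have the same label, so the set of misplaced points does not change.

At $H=\tau'M$ we have $u_H\le n^{-1}\log(1/\tau')\to0$. For large $n$, each centroid is thus within $2g$ of exactly one $m_j$. Give its cluster the type $j$. Its label is then that of $p_j$.

By (3) and Markov's inequality, all but $gM/2$ points are within $g$ of their own $m_{j(i)}$, except with exponentially small probability. We may decrease $\tau'$ so that $\tau'\le\tau$ and, by Proposition 1, at most $gM/2$ points are $g$-displaced in $\Pi(\tau'M)$. The total size of type $j$ then differs by at most $gM$ from the number of sequences generated by $p_j$.

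For small $g$, Proposition 3 applies to the balls of radius $2g$ around the $m_j$. The remaining merges within types cost at most $4g^2M<\tau M$. The next merge costs more than $\tau M$, because $\tau<\tau_0$. Hence $\Pi(\tau M)$ has exactly one cluster of each type, with centroid within $2g$ of the corresponding $m_j$, and (11) still holds. This proves (i).

For the other cases it suffices to show that these $N$ clusters are grouped by label. In (ii), take $d_L+4g<d_{th}<d_H-4g$. The updates of [1] keep the dissimilarity of two groups between the least and the greatest distance of their members. They therefore join exactly the centroids with equal labels. In (iii), apply Proposition 3 again, with labels as types and the $2g$-neighborhoods of the convex hulls as the sets $U_k$. Its strict inequalities hold for small $g$. □

The next theorem shows that the exponent cannot be improved. Chernoff lower bounds on the expected error are known [5]. We need a version that holds with high probability.

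**Theorem 4.3.** *Let $\rho>C$ and $M\ge e^{n\rho}$. For every algorithm, even one that knows the distributions, their clusters and the number of sequences from each,*
$$P\big(M_e\ge Me^{-n\rho}\big)\to1.$$

*Proof.* Choose $\rho'<\rho$, a pair $j\not\sim j'$, and $Q$ with $D(Q\|p_j)<\rho'$ and $D(Q\|p_{j'})<\rho'$. Let $T$ be the set of sequences on which both $dQ^n/dp_j^n$ and $dQ^n/dp_{j'}^n$ are at most $e^{n\rho'}$. By the law of large numbers, $Q^n(T)\to1$. For large $n$, both $p_j^n$ and $p_{j'}^n$ therefore dominate $\frac12e^{-n\rho'}\xi$, where $\xi=Q^n(\cdot\mid T)$.

Put $\lambda=\frac12wMe^{-n\rho'}$, which tends to infinity. We can generate each sequence of $p_j$ by tossing an independent coin and then drawing either from $\xi$ or from a residual law. Choose the coin so that $\lambda$ draws from $\xi$ are expected. Do the same for $p_{j'}$. With probability tending to one, the set $S$ of sequences drawn from $\xi$ contains $(1+o(1))\lambda$ from each source.

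Reveal $S$ and the sources of all other sequences. Given this information and the data, the two sources are arranged uniformly at random within $S$. At most $11$ output clusters contain more than $\lambda/5$ members of $S$. By Chebyshev's inequality for the hypergeometric law, with probability tending to one, neither source supplies more than $60\%$ of the members of $S$ in any of them.

After the errors are removed, the remaining sequences of $p_j$ lie in one output cluster and those of $p_{j'}$ in another. So at most $0.6|S|+2\lambda/5$ members of $S$ remain. Hence $M_e\ge(0.4-o(1))\lambda\ge Me^{-n\rho}$ for large $n$. □

Under the weighted KS distance or the MMD, the two theorems match. Let $\frac1n\log M\to R\in[0,\infty]$.

- If $R<C$, take $\rho\in(R,C)$ in (10). Then $P_e\le e^{-bn}$, so exact recovery is exponentially consistent.
- If $R>C$, every algorithm has $P_e\to1$. The procedures of Theorem 4.2 satisfy $-\frac1n\log(M_e/M)\to C$ in probability, which is optimal.

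The proofs of Theorems 4.1 and 4.2 use the sequences only through (3) and the stated properties of $I_j$. They therefore also cover ordinary Ward clustering of points.

**Corollary 4.4.** *Let the $z_i\sim\mathcal N(m_{j(i)},\Sigma_{j(i)}/n)$ be independent points in a fixed Euclidean space, with arbitrary positive definite $\Sigma_j$, and let $\log M=O(n)$. Then Theorems 4.1 and 4.2 hold with $I_j(y)=\frac12(y-m_j)^\top\Sigma_j^{-1}(y-m_j)$.*

*Proof.* These laws satisfy (3). Take for $Z$ a fixed ball that contains the sublevel sets used in the proofs and, except with probability $e^{-n}$, all the data. A finite-dimensional ball satisfies (1). □

For $K=N$, this is the minimax exponent of Chen and Zhang [6], whose algorithm estimates the covariance matrices. Ward's algorithm attains it using Euclidean distances alone.

## 5. NUMERICAL EXAMPLES

The values below are computed from the formulas, not simulated.

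Consider first the Gaussian sequences of [1, Section 5], whose means have spread parameter $\delta$. The tighter bound there is $4M^3e^{-n(d_H-d_{th})^2/2}+4M^2e^{-n(d_{th}-d_L)^2/2}$. With the best threshold, it guarantees exact recovery for $R<(d_H-d_L)^2/(2+\sqrt6)^2$. Table 1 compares this with $C$, which Ward's algorithm approaches as the KS grid is refined.

**Table 1:** Limits on $R$ for exact recovery

| | Guarantee of [1] | Optimal value $C$ |
|---|---|---|
| $\delta=0$ | 0.0074 | 0.125 |
| $\delta=0.1$ | 0.0027 | 0.080 |

Next we compare with k-means, taking $K=N=2$, a Euclidean norm and $C_\varphi<R<\infty$. The true partition has k-means cost $o(M)$, so the optimal centers converge to $m_1$ and $m_2$. Let $C_{km}$ be the least value of $\min\{I_1,I_2\}$ on their perpendicular bisector. In the examples of Table 2, applying (R2) just beyond the bisector shows that the optimal k-means partition misclusters a fraction at least $e^{-n(C_{km}+o(1))}$.

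**Table 2:** Misclustering exponents

| Model | Optimal k-means (at most) | Ward |
|---|---|---|
| One grid point, with c.d.f. values $0.01$ and $0.5$ | 0.125 | 0.273 |
| Gaussian points, $m_2-m_1=(1,1)$, $\Sigma_1=\Sigma_2=\operatorname{diag}(1,0.01)$ | 0.495 | 12.625 |

In the first example, k-means cuts at the midpoint $0.255$, while the exponent of Ward's algorithm is that of the likelihood ratio threshold $0.149$. In the second, the ratio of the exponents is unbounded as the smaller variance tends to zero.

Two questions remain open. First, the unweighted KS distance over the whole line does not satisfy (1): on a relative entropy ball around a continuous distribution, $e_k$ decays no faster than $1/k$. It is covered here only through its grid approximations. Second, the compactness argument gives no explicit value for $b$ or for the required sequence length. Optimality is proved for the exponent of $M_e/M$ and for the exact recovery threshold, not for $b$.
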